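# Very Justified Envy in Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mechanism that is free of very justified envy violates no priority by more than $k$ ranks, as judged by submitted preferences. This paper asks how large violations can be, as judged by true preferences, in pure-strategy Nash equilibrium. Suppose there are $n$ agents, capacities are one, and $k\le n-3$. I show that every such mechanism that grants all first choices whenever they are compatible has, in some problem, an equilibrium violation of $n-2-k$ ranks. Threshold Acceptance never exceeds this bound, and neither does Deferred Acceptance with a first-choice bonus. For each unit-capacity priority structure, I identify exactly which equilibrium violations are unavoidable, and show that requiring constrained efficiency adds none. In uniformly random one-to-one markets with $k/n\to\alpha<1$, the worst equilibrium violation under Threshold Acceptance is asymptotically $(1-\alpha)n$.

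## 1 Introduction

A school district that assigns seats by priority must decide how strictly to enforce its priorities. The usual requirement is that no student prefer a school that admitted someone of lower priority (Abdulkadiroğlu and Sönmez, 2003). Hamdan (2026) proposes to rule out only *very justified envy*, in which the envious student's priority advantage exceeds $k$ ranks. His $k$-Threshold Acceptance ($k$-TA) mechanism achieves this. It moves from Deferred Acceptance (DA) at $k=0$ to Immediate Acceptance (IA) at $k=n-1$, where $n$ is the number of agents.

This guarantee concerns submitted preferences, and $k$-TA is manipulable for every $k\ge1$. A student who lists a safe school first may have a strong claim to a school she likes better, and that claim never appears in the submitted data. This paper therefore asks: *if a mechanism limits violations to $k$ ranks on paper, how large can they be in equilibrium?*

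The first finding is a tradeoff between the two guarantees. Call a mechanism *unanimous* if it gives everyone her first choice whenever this is feasible. With unit capacities and $k\le n-3$, every unanimous mechanism that is free of very justified envy has, in some problem, a Nash equilibrium with a violation of $n-2-k$ ranks (Proposition 1). The bound is attained by running DA with a bonus for first choices, and also by a constrained efficient mechanism (Proposition 2). Each rank of tolerance withdrawn on paper thus adds one rank to the best possible equilibrium guarantee. With general capacities, I obtain the exact tradeoff for mechanisms that also respect priorities at first choices.

The tradeoff gives intermediate thresholds an optimality property. Hamdan shows that they are neither strategyproof nor constrained efficient. I show that the worst equilibrium violation under $k$-TA equals the lower bound for every $k$ (Proposition 3). With unit capacities and $1\le k\le n-3$, it occurs even in undominated strategies. For example, with 100 agents, $25$-TA admits equilibrium violations of 73 ranks, while $75$-TA admits at most 23. Intermediate thresholds can, however, leave a desired seat empty in equilibrium, which the bonus mechanism never does.

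I then fix an arbitrary priority structure with unit capacities. A chain condition identifies violations that occur in some equilibrium, for some preferences, under every unanimous mechanism that is free of very justified envy. A single polynomial-time mechanism excludes all other violations at once, and so does a constrained efficient one (Proposition 4). This determines, for every $k$, the priority structures at which such a mechanism can implement the stable matchings in Nash equilibrium.

Finally, the worst case is asymptotically typical in the random markets that Hamdan simulates. If $k/n\to\alpha<1$, then with high probability $k$-TA has an equilibrium with polynomially many violations of nearly $(1-\alpha)n$ ranks (Proposition 5).

All results concern pure-strategy equilibria under complete information. The general lower bounds allow weakly dominated reports. They must do so, because DA played in its dominant strategy produces no violations.

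**Related Literature.** The closest results concern the two ends of the $k$-TA family. Ergin and Sönmez (2006) show that the equilibrium outcomes of IA are the stable matchings. Haeringer and Klijn (2009) show that this holds for DA exactly when priorities are acyclic in the sense of Ergin (2002). Related implementation results cover first-choice maximal and first-choice stable mechanisms (Dur, Mennle and Seuken, 2018), rank-priority mechanisms (Jaramillo et al., 2021), and tiered DA (Xie, 2024). Chen and Kesten (2011) find nested equilibria along another family joining IA to DA, so the direction of the effect studied here has a precedent. The present paper measures the intensity of equilibrium violations and minimizes it over all unanimous mechanisms that meet a given threshold.

Several ingredients are borrowed. Chains of reassignments that defeat the agent who starts them underlie Ergin's cycles and the essential stability of Troyan et al. (2020). They also support the unstable equilibria of DA studied by Bando (2014) and Dur and Morrill (2020). The bonus mechanism is a deduction mechanism in the sense of Dur et al. (2022); see Eguchi (2026) on the manipulability of such rules. One construction uses a modulo game, a standard device in implementation theory (Saijo, 1988). Ronen et al. (2025) study the displacement rule of $k$-TA under the name *loyalty*, with truthful agents.

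**Outline.** Section 2 sets up the model and the mechanisms. Section 3 proves the tradeoff and the characterization. Section 4 treats random markets, and Section 5 concludes.

## 2 Model

There is a set $I$ of $n$ agents and a set $S$ of $m$ objects, where object $s$ has $q_s\ge1$ seats. As in Hamdan (2026), $\sum_s q_s=n$ and $n,m\ge4$. Agent $i$'s preference $P_i$ is an ordered list of the objects she prefers to being unassigned, which is denoted $\emptyset$. Each object has a strict priority order $\succ_s$, with ranks $\mathrm{rk}_s$ running from $1$ (lowest) to $n$ (highest). Given a threshold $k\in\{0,\dots,n-1\}$, write
$$i\gg_s j\quad\text{if}\quad \mathrm{rk}_s(i)-\mathrm{rk}_s(j)>k.$$

A matching $\mu:I\to S\cup\{\emptyset\}$ respects capacities. It is *wasteful* if some agent prefers an object with an empty seat to her assignment. A triple $(i,j,s)$ is a *violation* at $\mu$ if $sP_i\mu(i)$, $\mu(j)=s$, and $i\succ_s j$. Its *intensity* is $\mathrm{rk}_s(i)-\mathrm{rk}_s(j)$.

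A matching is *free of very justified envy*, or *$k$-fair* for short, if it assigns only acceptable objects, is not wasteful, and has no violation of intensity above $k$. The $0$-fair matchings are the *stable* ones.

A mechanism $\varphi$ selects a matching $\varphi(Q)$ for each priority structure and each profile $Q$ of submitted lists. It never assigns an agent an object she did not list. The following properties are required at every $Q$ and are evaluated according to $Q$. The mechanism is:

- *$k$-fair* if its outcome is $k$-fair;
- *constrained efficient* if its outcome is $k$-fair and is not Pareto dominated by a $k$-fair matching;
- *first-choice stable* if an agent is denied the object she lists first only when it is filled with agents of higher priority (Dur, Mennle and Seuken, 2018);
- *unanimous* if it gives every agent with a nonempty list her first choice whenever $Q$ is *conflict-free*, meaning that at most $q_s$ agents list each object $s$ first.

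Constrained efficiency implies unanimity, since a matching that grants all first choices is $k$-fair.

Given true preferences $P$, a profile $Q$ is an *equilibrium* if no agent $i$ can obtain an outcome she prefers under $P_i$ by changing her list. Equilibrium outcomes are always evaluated according to $P$. They assign only acceptable objects, because the empty list is available. Write $(s,Q_{-i})$ for the profile in which $i$ switches to listing $s$ alone.

Holding $(I,S,q)$ fixed, let $E(\varphi)$ be the largest intensity of a violation at an equilibrium outcome of $\varphi$, over all priorities and true preferences. Set $E(\varphi)=0$ if there is no such violation.

Two mechanisms play a central role.

**$k$-Threshold Acceptance.** In each round, every agent who is not currently held applies to the next object on her list, if any. Each object processes its new applicants from highest to lowest priority. Applicant $i$ takes an empty seat if there is one. Otherwise she replaces the lowest-priority holder $j$ if $i\gg_s j$, and is rejected if not.

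**$k$-Bonus.** Agent $i$'s *score* at $s$ is $\mathrm{rk}_s(i)$, plus a *bonus* of $k+\frac12$ if she lists $s$ first. The outcome $B(Q)$ is that of agent-proposing DA with scores in place of priorities.

Whichever agent–object pairs receive the bonus, scores have no ties and satisfy:

- **(B1)** If $a\gg_s b$, then $a$ outscores $b$ at $s$.
- **(B2)** If $b$ has the bonus at $s$ and $a$ outscores her, then $a\succ_s b$. If, in addition, $a$ has no bonus at $s$, then $a\gg_s b$.

**Remark 1.** Both mechanisms are unanimous, $k$-fair, and first-choice stable. Unanimity is immediate. For $k$-Bonus, the other two properties follow from (B1) and (B2). For $k$-TA, fairness is Proposition 2 of Hamdan (2026). For first-choice stability, note that a first-round applicant loses $s$ only when $s$ is filled with agents of higher priority, and the lowest rank held at a full object never falls.

The proofs use four standard facts about markets with strict rankings (Gale and Shapley, 1962; Roth and Sotomayor, 1990):

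1. Agent-optimal and object-optimal stable matchings exist, and DA computes them.
2. The outcome of DA does not depend on the order of proposals.
3. Each object fills the same number of seats in all stable matchings.
4. With unit capacities, adding an agent makes every object weakly better off in the object-optimal stable matching.

The following example shows how a higher threshold can remove an unfair equilibrium.

**Example 1.** Take five agents and five unit-capacity objects. Object $s_1$ ranks the agents $i_1,i_2,i_3,i_4,i_5$ from the top, and $s_2$ ranks them in reverse. True preferences are
$$P_{i_1}:s_2,s_1\qquad P_{i_2}:s_4\qquad P_{i_3}:s_1,s_3\qquad P_{i_4}:s_5\qquad P_{i_5}:s_1,s_2.$$
Suppose $i_3$ lists only $s_3$ and the others are truthful. Then $k$-TA grants all reported first choices, and $(i_3,i_5,s_1)$ is a violation of intensity $2$.

If $i_3$ lists $s_1$ first, she takes it from $i_5$. When $k\le1$, agent $i_5$ then takes $s_2$ from $i_1$, who takes $s_1$ from $i_3$. The claim fails, and the original profile is an equilibrium. When $k\ge2$, nobody can displace $i_3$, and the profile is not an equilibrium.

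## 3 Results

The threshold in Example 1 protects an agent who asserts her priority. The first result shows that the cost of weakening this protection is not specific to $k$-TA. Let $q_{\min}=\min_s q_s$ and
$$\ell_k=\max\big\{0,\ n-1-\max\{k+1,\ q_{\min}\}\big\}.$$
With unit capacities and $k\le n-2$, this is $\ell_k=n-2-k$.

**Proposition 1 (Tradeoff).** *Let $\varphi$ be unanimous and $k$-fair. If all capacities are one, or if $\varphi$ is first-choice stable, then $E(\varphi)\ge\ell_k$.*

*Proof.* Assume $\ell_k\ge1$, so that $k\le n-3$. Let $s$ have capacity $q_{\min}$ and let $s'$ be another object. Choose distinct agents $i,j,h$ and disjoint sets $N,N'$ of $q_s-1$ and $q_{s'}-1$ further agents. This is possible because $q_s+q_{s'}<n$.

At $s$, give $h$ rank $n$, the members of $N$ the next highest ranks, $i$ rank $\ell_k+1$, and $j$ rank $1$. These ranks are distinct because $2\le\ell_k+1\le n-q_s$. At $s'$, give $j$ rank $n$ and $h$ rank $1$. Then $h\gg_s i$ and $j\gg_{s'}h$. Consider the reports
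$$Q_j:s,s'\qquad Q_h:s',s\qquad Q_a:s\ \ (a\in N)\qquad Q_a:s'\ \ (a\in N'),$$
with all other lists empty. Let every report be truthful except that of $i$, whose only acceptable object is $s$.

By unanimity, every agent other than $i$ receives her favorite outcome, and $(i,j,s)$ is a violation of intensity $\ell_k$. It remains to show that $i$ cannot obtain $s$.

Suppose some report gives her $s$. Every member of $N$ also receives $s$, either because $N$ is empty or by first-choice stability. Hence neither $j$ nor $h$ receives $s$. Since $h\gg_s i$, fairness requires that $h$ receive $s'$. Every member of $N'$ outranks $h$ there and, for the same reason as before, also receives $s'$. Thus $j$ is unassigned although $j\gg_{s'}h$, contradicting $k$-fairness. $\square$

In this equilibrium all agents but one are truthful, and no coalition has a deviation that strictly benefits all its members.

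**Remark 2.** With general capacities, every unanimous $k$-fair mechanism satisfies $E(\varphi)\ge n-1-k-q'$, where $q'$ is the second entry when capacities are sorted in nondecreasing order. When this bound is positive, let $s'$ have capacity $q'$, give $i$ rank $n-k-q'$ at $s$, and put $N'\cup\{j\}$ at the top of $s'$. Then $a\gg_s i$ for all $a\in N$ and $a\gg_{s'}h$ for all $a\in N'$. So $k$-fairness can replace first-choice stability in the proof.

The next result shows that Proposition 1 is tight. It also shows that the guarantee is not obtained by eliminating all equilibria.

**Proposition 2 (Attainment).** *Let $\psi$ be $k$-Bonus, or any mechanism whose outcome weakly Pareto dominates $B(Q)$ at every reported profile $Q$. For any capacities, every equilibrium outcome of $\psi$ is $\ell_k$-fair, and every stable matching is an equilibrium outcome. The mechanism $\psi$ can be chosen to be constrained efficient at threshold $k$.*

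*Proof.* An agent who receives her reported first choice under $B$ also receives it under $\psi$.

Let $Q$ be an equilibrium with outcome $\mu$, and suppose $sP_i\mu(i)$. Then $\nu=B(s,Q_{-i})$ leaves $i$ unassigned. So $\nu$ fills $s$ with agents who outscore $i$ despite her bonus. By (B2), they all outrank her, and $\mathrm{rk}_s(i)\le n-q_s$.

I first show that $s$ is full at $\mu$. With respect to scores, $\nu$ is stable in the market without $i$, so DA fills $s$ in that market. One can compute $B(Q)$ by running DA without $i$ and then letting her enter. Hence $s$ is full at $B(Q)$.

Let $F$ be the set of objects that are full at $B(Q)$. Since $B(Q)$ is not wasteful under $Q$, a Pareto improvement can move an agent only to an object in $F$. All agents assigned within $F$ therefore remain within $F$, and these objects are still full at $\mu$.

Now let $(i,j,s)$ be a violation at $\mu$, and suppose $\mathrm{rk}_s(i)\ge n-k$. No agent $a$ satisfies $a\gg_s i$, so by (B2) all holders of $s$ at $\nu$ list it first. The $q_s$ highest-priority agents who list $s$ first in $Q$ therefore all outrank $i$. Nobody has an advantage above $k$ over any of them, so they have the $q_s$ highest scores at $s$. They receive $s$ at $B(Q)$, and hence at $\mu$, leaving no seat for $j$. This contradiction gives
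$$\mathrm{rk}_s(i)\le n-\max\{k+1,q_s\},$$
so the intensity is at most $\ell_k$.

Next let $\mu$ be stable under $P$, and let each agent list only her assignment at $\mu$, if she has one. The outcome is $\mu$. If $sP_i\mu(i)$, then $s$ is filled with agents who outrank $i$ and have the bonus. They keep $s$ whatever $i$ reports, so the profile is an equilibrium.

Finally, $B(Q)$ is $k$-fair. Among the $k$-fair matchings that weakly dominate it, select one that is Pareto undominated. This defines a constrained efficient $\psi$. $\square$

With unit capacities, Propositions 1 and 2 give a simple answer. For $k,\ell\in\{0,\dots,n-1\}$, a unanimous $k$-fair mechanism whose equilibrium outcomes are always $\ell$-fair exists if and only if
$$k+\ell\ \ge\ n-2.$$
In particular, the same threshold can be guaranteed on paper and in equilibrium only if it is at least $n/2-1$.

The next result locates $k$-TA relative to this frontier.

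**Proposition 3 (Threshold Acceptance).**

*(a) For any capacities and any $k$, $E(k\text{-TA})=\ell_k$.*

*(b) With unit capacities and $1\le k\le n-3$, the intensity $n-2-k$ is attained at an equilibrium in which no report is weakly dominated.*

*(c) With unit capacities, $n\ge5$, and $1\le k\le n-2$, there is a problem in which $k$-TA has a wasteful equilibrium outcome.*

*Proof.* (a) The lower bound follows from Remark 1 and Proposition 1. For the upper bound, let $(i,j,s)$ be an equilibrium violation. By first-choice stability, every agent who lists $s$ first and outranks $i$ is assigned to $s$. Since $j$ holds a seat, there are at most $q_s-1$ such agents.

Thus $i$ would be held in round 1 if she listed $s$ first. This deviation is not profitable, so she would later be displaced. At that moment, $s$ holds $q_s$ agents who outrank her, one of them by more than $k$ ranks. Hence $\mathrm{rk}_s(i)\le n-\max\{k+1,q_s\}$.

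(b) Use the construction of Proposition 1. Take a third object $w$ at which $i$ is exactly one rank above $j$, and change $i$'s true list to $s,w$.

By finiteness, $i$ has an undominated report $Q_i$ that does at least as well as listing $w$ alone against every profile. Consider the profile in which $h$ lists only $s$, agent $j$ lists only $w$, and the others list nothing. Listing $w$ alone secures $w$. A list that does not begin with $w$ secures neither $s$ nor $w$, because $k\ge1$. So $Q_i$ begins with $w$.

Together with the other reports of Proposition 1, $Q_i$ forms a conflict-free profile. Agent $i$ receives $w$ and, as before, cannot obtain $s$. This is an equilibrium with the required violation.

It remains to check the other reports. The truthful empty lists are clearly undominated. A report that weakly dominates $j$'s list must begin with $s$, as one sees when all other lists are empty. It must continue with $s'$, as one sees when the only other application is that of $h$ to $s$. Further entries can only replace $\emptyset$ with an unacceptable object. So $j$'s report is undominated, and the argument for $h$ is symmetric.

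(c) Consider the reports
$$Q_{i_1}:s_1\qquad Q_{i_2}:s_1,s_3,s_4\qquad Q_{i_3}:s_2,s_1\qquad Q_{i_4}:s_2,s_3\qquad Q_{i_5}:s_2,$$
with all other lists empty. Priorities, from the top, are
$$\succ_{s_1}:i_3,i_1,\dots,i_2\qquad \succ_{s_2}:i_5,i_1,\dots\qquad \succ_{s_3}:i_1,i_2,i_4,\dots\qquad \succ_{s_4}:i_2,\dots,i_1.$$
In round 1, $i_1$ takes $s_1$ and $i_5$ takes $s_2$. In round 2, $i_2$ beats $i_4$ at $s_3$, and $i_3$ fails to displace $i_1$. Object $s_4$ stays empty.

Let $i_1$'s true list be $s_4,s_1$, and let every other agent's favorite outcome be the one she receives. The outcome is wasteful, and it suffices to show that $i_1$ cannot obtain $s_4$.

Agent $i_1$ cannot be displaced from any object other than $s_4$. If she ends up with $s_4$, all her earlier applications were therefore rejected on arrival and did not change who was held. In such a run, $i_2$ takes $s_1$ in round 1. In round 2, $i_3$ displaces her and $i_4$ takes $s_3$. In round 3, $i_2$ fails to displace $i_4$. In round 4, she applies to $s_4$, which she takes and keeps because $i_2\gg_{s_4}i_1$. This is a contradiction. $\square$

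So far, the priorities have been chosen to produce the worst case. A planner knows her priorities, and may want to know which violations she can exclude. For the rest of this section, all capacities are one.

Call a triple $(i,j,s)$ with $i\succ_s j$ *$k$-locked* if, for some $r\ge1$, there are distinct agents $j=j_0,j_1,\dots,j_r$, all different from $i$, and distinct objects $s=s_0,s_1,\dots,s_r$ such that
$$j_0\gg_{s_1}j_1\gg_{s_2}\cdots\gg_{s_r}j_r\gg_{s_0}i.\tag{1}$$
Let $L_k(\succ)$ be the set of $k$-locked triples. Let $V(\varphi,\succ)$ be the set of triples that are violations at some equilibrium outcome of $\varphi$, for some true preferences, when priorities are $\succ$.

**Proposition 4 (Unavoidable violations).** *Suppose all capacities are one, and fix $k$.*

*(a) Every unanimous $k$-fair mechanism $\varphi$ satisfies $V(\varphi,\succ)\supseteq L_k(\succ)$ for every $\succ$.*

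*(b) Some unanimous $k$-fair mechanism, computable in polynomial time, satisfies $V(\varphi,\succ)=L_k(\succ)$ for every $\succ$.*

*(c) Some constrained efficient mechanism satisfies $V(\varphi,\succ)=L_k(\succ)$ for every $\succ$.*

*Under the mechanisms in (b) and (c), no equilibrium outcome is wasteful, and every stable matching is an equilibrium outcome.*

The proof uses two lemmas. The first shows that a chain of the form (1) can defeat a claim. The second shows that a claim can be honored whenever there is no such chain.

**Lemma 1.** *Given a chain as in (1), suppose each $j_p$ submits the list $s_p,s_{p+1}$, where $s_{r+1}=s_0$. Whatever the other reports, no $k$-fair matching assigns $s_0$ to $i$.*

*Proof.* Suppose $i$ holds $s_0$. Since $j_r\gg_{s_0}i$, agent $j_r$ must hold an object she lists above $s_0$, namely $s_r$. Likewise, if $j_p$ holds $s_p$ with $p\ge1$, then $j_{p-1}\gg_{s_p}j_p$ forces $j_{p-1}$ to hold $s_{p-1}$. By descending induction, $j_0$ holds $s_0$, a contradiction. $\square$

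Say that $i$ has an *open claim* to $s\ne\mu(i)$ at $\mu$ if either $s$ is empty, or its holder $j$ satisfies $i\succ_s j$ and $(i,j,s)\notin L_k(\succ)$.

**Lemma 2.** *Let $\mu$ be $k$-fair under $Q$, and let $i$ have an open claim to $s$. Give the bonus only to $i$ at $s$ and to each assigned agent $a\ne i$ at $\mu(a)$. Then every matching $\nu$ that is stable for $(s,Q_{-i})$ and these scores assigns $s$ to $i$.*

*Proof.* Suppose $\nu(i)=\emptyset$, and set $a_0=i$ and $t_0=s$. I construct pairs $(a_p,t_p)$ such that $a_p$ has the bonus at $t_p$ and prefers $t_p$ to $\nu(a_p)$. For $p\ge1$, they will also satisfy $a_p\ne i$ and $\mu(a_p)=t_p$. Preferences here are the reported ones.

Suppose $(a_p,t_p)$ has been constructed, with $p=0$ or $t_p\ne s$. By stability, $\nu$ gives $t_p$ to an agent $a_{p+1}$ who outscores $a_p$ there. She is not $i$, because $\nu(i)=\emptyset$.

She also has no bonus at $t_p$. For $p\ge1$, only $a_p$ has it. For $p=0$, the only other agent who can have it is the holder of $s$ at $\mu$, who does not outscore $i$. Therefore $\mu(a_{p+1})\ne t_p$, and by (B2),
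$$a_{p+1}\gg_{t_p}a_p.$$

If $a_{p+1}$ preferred $t_p$ to $\mu(a_{p+1})$, then $\mu$ would not be $k$-fair. For $p\ge1$, this is because $\mu(a_p)=t_p$. For $p=0$, it is because $s$ is empty or held by an agent below $i$. So $a_{p+1}$ prefers $t_{p+1}:=\mu(a_{p+1})$ to $t_p=\nu(a_{p+1})$. In particular $t_{p+1}$ is an object, and she has the bonus there. This completes the step.

The map $t\mapsto\mu(\nu^{-1}(t))$ is injective on the objects visited, so the first repetition in $t_0,t_1,\dots$ is a return to $s$. Say $t_{r+1}=s$. Since $t_1\ne t_0$, we have $r\ge1$. The agents $a_1,\dots,a_{r+1}$ are distinct, because they hold distinct objects at $\nu$. Agent $j=a_{r+1}$ holds $s$ at $\mu$, and
$$j\gg_{t_r}a_r\gg_{t_{r-1}}\cdots\gg_{t_1}a_1\gg_s i.$$
Hence $s$ is occupied and $(i,j,s)$ is $k$-locked. The claim is not open, a contradiction. $\square$

*Proof of Proposition 4.* (a) Fix a $k$-locked triple $(i,j,s)$ and a chain (1). Let the agents $j_p$ submit the lists of Lemma 1, and let all other lists be empty. Let every report be truthful except that of $i$, whose only acceptable object is $s$. By unanimity, everyone but $i$ receives her favorite outcome. By Lemma 1, $i$ cannot obtain $s$. So $(i,j,s)$ is an equilibrium violation.

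For (b) and (c), I construct mechanisms with the following property:

$(*)$ *At every profile $Q$, an agent with an open claim to $s$ at $\varphi(Q)$ can obtain $s$ by changing her report.*

Under $(*)$, no equilibrium outcome is wasteful and every equilibrium violation is $k$-locked. Part (a) then gives $V(\varphi,\succ)=L_k(\succ)$.

(b) Compute scores as in $k$-Bonus. If $Q$ is conflict-free, grant all first choices. Otherwise select the *object*-optimal stable matching for these scores. In both cases the outcome is stable for the scores, so it is $k$-fair by (B1). The mechanism is unanimous and runs in polynomial time.

Let $i$ have an open claim to $s$ at $\mu=\varphi(Q)$, and put $\nu=\varphi(s,Q_{-i})$. If $Q$ is conflict-free, the scores at $(s,Q_{-i})$ are exactly those of Lemma 2, so $\nu(i)=s$.

Suppose $Q$ is not conflict-free and $\nu(i)=\emptyset$. Then $\nu$ is stable for the scores in the market without $i$. It gives $s$ a holder whose score exceeds $\mathrm{rk}_s(i)+k+\frac12$. The object-optimal stable matching of that market gives $s$ a holder with at least as high a score. This remains true when $i$ is added with the list $Q_i$, which yields $\mu$. So $s$ is held at $\mu$ by an agent who outranks $i$, contrary to the claim being open. This proves $(*)$.

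(c) Label the agents by the residues modulo $n$. Assign each possible list a *code* modulo $n$ so that, for every object $s$, every residue is the code of some list that begins with $s$ and has at least two entries. This is possible because $m=n$, so there are at least $(n-1)^2\ge n$ such lists for each $s$. The *leader* at $Q$ is the agent whose label is the sum of the submitted codes.

Choose a base matching as follows. Suppose that at least two agents list two or more objects, and that some $k$-fair matching gives the leader the first object on her list. Then take such a matching. In all other cases take $B(Q)$. Let $\varphi(Q)$ be a Pareto undominated member of the set of $k$-fair matchings that weakly dominate the base matching. This mechanism is constrained efficient.

Let $i$ have an open claim to $s$ at $\varphi(Q)$. Suppose first that some other agent lists two or more objects. Then $i$ can become the leader by submitting a list that begins with $s$ and has at least two entries. By Lemma 2 and (B1), some matching gives her $s$ and is $k$-fair under $(s,Q_{-i})$. It remains $k$-fair under her longer list, since she has her first choice. So she obtains $s$.

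Suppose instead that every other agent lists at most one object. The base matching is then given by $B$, whatever $i$ reports. If an agent who outranks $i$ listed $s$, the highest-priority such agent would hold $s$ at $B(Q)$, and hence at $\varphi(Q)$. The claim would then not be open. So no such agent exists, and $i$ obtains $s$ by listing it alone. This proves $(*)$.

Finally, let $\mu$ be stable under the true preferences, and let each agent list only her assignment. Both mechanisms select $\mu$. If $sP_i\mu(i)$, the holder of $s$ outranks $i$ and has the bonus. After any deviation by $i$, she keeps $s$ in every matching that is stable for the scores, and hence under both mechanisms. So the profile is an equilibrium. $\square$

**Corollary 1 (Implementation).** *With unit capacities, the following are equivalent for a priority structure $\succ$:*

1. *No triple is $k$-locked.*
2. *Under some unanimous $k$-fair mechanism, the equilibrium outcomes are exactly the stable matchings, for all true preferences.*
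3. *The same holds under some mechanism that is constrained efficient at threshold $k$.*

At $k=0$, DA is the only constrained efficient mechanism, and the locked triples with $r=1$ are Ergin's cycles. This is the case studied by Haeringer and Klijn (2009). At $k=n-1$, no triple is locked, in line with Ergin and Sönmez (2006). In between, $L_{k+1}(\succ)\subseteq L_k(\succ)$. At every priority structure, therefore, greater tolerance on paper weakly shrinks the set of unavoidable equilibrium violations.

**Remark 3.** Unanimity cannot be dropped from the lower bounds. The argument for profiles that are not conflict-free in part (b), taken with $k=0$, shows that object-proposing DA has only stable equilibrium outcomes (compare Roth, 1984). That mechanism can deny agents their first choices even when these are all distinct.

## 4 Random Markets

The lower bounds above use specially chosen preferences. This section considers instead the environment of Hamdan's simulations. There are $n$ agents and $n$ unit-capacity objects, and all objects are acceptable. All preference and priority orders are independent and uniformly random. "With high probability" means with probability tending to one as $n\to\infty$.

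**Proposition 5 (Random markets).** *Fix $\alpha\in[0,1)$ and $\varepsilon>0$, and let $k/n\to\alpha$. With high probability, there is a profile of reports that is an equilibrium of every unanimous, first-choice stable, $k$-fair mechanism, and whose outcome has at least $n^{1-\alpha-\varepsilon}$ violations of intensity at least $(1-\alpha-\varepsilon)n$.*

*Consequently, under $k$-TA and under $k$-Bonus, the largest intensity of an equilibrium violation in the realized market, divided by $n$, converges in probability to $1-\alpha$.*

*Proof.* Choose $\delta>0$ with $5\delta<\min\{\varepsilon,1-\alpha\}$, and put $\theta=1-\alpha-2\delta$, so that $\theta>3\delta$. Generate priorities from independent uniform values $u_{as}\in[0,1]$, with higher values ranked higher. By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound over objects, with high probability
$$|\mathrm{rk}_s(a)/n-u_{as}|\le\delta/4\quad\text{for all }a,s.\tag{2}$$
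For large $n$, (2) implies that
$$u_{as}\ge1-\delta\ \text{ and }\ u_{bs}\le\theta\quad\Longrightarrow\quad a\gg_s b.\tag{3}$$

*Step 1: the matching.* Reveal each agent's first choice and her value there. Let $C$ be the set of objects $s$ that are the first choice of exactly one agent $j_s$, where also $u_{j_ss}\le\delta$. The expected size of $C$ is asymptotic to $\delta n/e$. The expected number of objects that are nobody's first choice is asymptotic to $n/e$. One agent's data affect each count by at most two. By the bounded differences inequality, with high probability the two counts are at least $\delta n/3$ and $n/3$. Condition on revealed data for which this holds.

Run agent-proposing DA on the true preferences, treating the value of $j_s$ at $s$ as $\theta$ for each $s\in C$. Let $\mu$ be the result, and put $W=\{s\in C:\mu(j_s)=s\}$. Stability for the modified values gives two facts:

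- If $s\in W$ and $sP_i\mu(i)$, then $u_{is}\le\theta$.
- If $s\notin W$ and $sP_i\mu(i)$, then the holder of $s$ truly outranks $i$. Indeed, the holder's value is unmodified, and modifications only raise values.

*Step 2: there are many large violations.* Generate the proposals after the first choices one at a time, by a continuous-time version of Wilson's (1972) coupon-collector method. Attach to each object an independent rate-one Poisson process whose arrivals carry independent uniform marks. At an arrival at $s$ with mark $v$, the lowest-indexed unmatched agent $a$ proposes to $s$, and $u_{as}$ is set to $v$. If she has already proposed to $s$, the arrival is discarded. Each new proposal is uniform among the objects the agent has not tried, so this process has the correct distribution.

The algorithm stops at the time $T$ when every object has received a proposal. This is the latest first-arrival time among the objects that are nobody's first choice. Therefore
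$$\Pr(T\le1)\le(1-1/e)^{n/3},\qquad \Pr\big(T>(1+\delta)\log n\big)\le n^{-\delta}.$$

For $s\in C$, let $G_s$ be the event that both of the following hold:

- Exactly one arrival at $s$ during $[0,1]$ has a mark below $\theta$, and that mark is at least $\theta-\delta$.
- No arrival at $s$ up to time $(1+\delta)\log n$ has a mark of at least $\theta$.

These events are independent across objects, and
$$\Pr(G_s)=\delta e^{-\theta}\,n^{-(1-\theta)(1+\delta)}\ge(\delta/e)\,n^{\theta-1-\delta}.$$
Since $|C|\ge\delta n/3$, Chebyshev's inequality shows that, with high probability, at least $n^{\theta-2\delta}\ge n^{1-\alpha-\varepsilon}$ of them occur.

Suppose $G_s$ occurs and $1<T\le(1+\delta)\log n$. Then $j_s$ is never displaced, so $s\in W$. The first arrival at $s$ is not discarded, because the only earlier proposer is $j_s$, who is matched. The agent $i$ who proposes at that arrival is rejected, so $sP_i\mu(i)$, and $u_{is}\ge\theta-\delta$. By (2), $(i,j_s,s)$ is a violation of intensity at least
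$$(\theta-\tfrac52\delta)n\ge(1-\alpha-\varepsilon)n.$$

*Step 3: the equilibrium.* For $s\in W$, agent $j_s$ has proposed only to $s$. Conditional on everything revealed so far, the values $u_{j_st}$ for distinct $s,t\in W$ are therefore independent and uniform.

Draw an arc $s\to t$ when $u_{j_st}\ge1-\delta$. This gives a random directed graph on $W$ with arc probability $\delta$. A random directed graph with fixed positive arc probability has a directed Hamilton cycle with probability tending to one as the number of vertices grows (Angluin and Valiant, 1979). By Step 2, $|W|\ge n^{\theta-2\delta}$ with high probability, so such a cycle exists with high probability. Let $s^+$ be the successor of $s$ on it.

For $s\in W$, let $j_s$ submit the list $s,s^+$. Let every other agent list only her assignment at $\mu$. This profile is conflict-free, so every unanimous mechanism selects $\mu$. The agents $j_s$ with $s\in W$ receive their true first choices.

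Consider any other agent $i$ and any $s$ with $sP_i\mu(i)$. If $s\notin W$, its holder lists it first and outranks $i$, so first-choice stability prevents $i$ from obtaining it. If $s\in W$, write the cycle as $s=s_0,s_1,\dots,s_r$. By (3), the agents $j_{s_0},\dots,j_{s_r}$ and $i$ satisfy (1), so Lemma 1 prevents $i$ from obtaining $s$. The profile is therefore an equilibrium.

The last assertion follows from Remark 1 and the upper bounds in Propositions 2 and 3(a). $\square$

In the equilibrium just constructed, no agent reverses the order of two objects. Each report is obtained from the true list by omissions alone.

## 5 Conclusion

A threshold on priority violations has two effects. It allows a mechanism to overlook small claims, and it protects an agent who asserts a large one. For unanimous mechanisms with unit capacities, these effects offset each other exactly in the worst case. The guarantees on paper and in equilibrium cannot sum to less than $n-2$, and for every $k\le n-2$ the worst-case intensities under Threshold Acceptance attain this sum. For a given priority structure, the unavoidable equilibrium violations are exactly the locked triples.

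Several questions remain. Proposition 4 is limited to unit capacities, and an extension would need a counterpart of Ergin's scarcity condition. Its constrained efficient mechanism relies on a modulo game and serves only as an existence proof, so a practical replacement would be valuable. Finally, this paper studies the worst equilibrium under complete information. It does not determine which violations arise when agents are uncertain about one another's reports.
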